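# Reducing worlds-based agents to 01-agents: stability, elasticity and the number of disagreements

Claude

*Autonomous unpublished manuscript*

**Abstract**

Agostini, de Jongh and Montagna simulated the 01-agents of Montagna and Osherson by first-order, worlds-based agents. We study the converse, for populations of at most continuum many agents. If the coordination graph of a population has no infinite ladder, then its members can be replaced by 01-agents without changing which pairs of distinct members coordinate. If the graph has finite elasticity, then each 01-agent can also be given a finite bound on the disagreements that precede coordination. Both constructions use the axiom of choice. For hereditary classes of finite graphs, the bounded forms of the two conditions are necessary as well as sufficient: the second outright, the first if the Continuum Hypothesis fails. Finally, it is independent of ZFC whether a bound on elasticity yields one bound on disagreements for all agents. It does if $2^{\aleph_0}<\aleph_\omega$, and it fails, already for elasticity 6, in a Cohen extension.

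## 1 Introduction

An example will show what is at stake. Suppose that every member of a large population has in mind a line of real projective 3-space, and that two members, say **A**da and **B**runo, ought to coordinate just in case their lines meet. For the worlds-based agents of [AdJM00] this is easy. **A**da and **B**runo describe structures to each other forever, so each can pass an infinite amount of information while coordination is under way.

Suppose now that they are 01-agents in the sense of [MO99]. They show each other one bit at a time, and they coordinate if their bits agree from some point on. Once they agree, **A**da hears from **B**runo only what she is saying herself. She therefore has only countably many ways of ever coordinating, although her line is met by other lines in continuum many points. It looks as if 01-agents cannot do the job. We shall see that they can, and that the reason is a combinatorial property of the relation "meets".

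It is proved in [AdJM00] that 01-agents can always be replaced by worlds-based agents. Our purpose is to find out when the replacement can be made in the other direction, and how many disagreements it costs. The answers come from two familiar notions. One is *stability*, the absence of ladders [She90], which also governs learning with a bounded number of mistakes [Lit88, CF19]. The other is *finite elasticity*, from the theory of learning from positive data [Wri89, MSW91]; model theorists know its bounded form as equationality [PS84]. For populations of at most continuum many agents we prove the following.

- Every population without an infinite ladder reduces to 01-agents, whatever its background worlds.
- Every population of finite elasticity reduces to 01-agents each of which disagrees only boundedly often with the members it coordinates with.
- For hereditary classes of finite coordination patterns, bounded elasticity is the exact condition for the second kind of reduction. If the Continuum Hypothesis (CH) fails, a bound on ladders is the exact condition for the first.
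- If $2^{\aleph_0}=\aleph_n$ with $n$ finite, then $\binom{n+d}{d}+3$ disagreements suffice at elasticity $d$. After adding $\aleph_n$ Cohen reals to a model of GCH, $n-4$ are necessary at elasticity 6. After adding $\aleph_{\omega+1}$, no finite number suffices.

Our reductions use the axiom of choice, and unlike the reduction of [AdJM00] they are not claimed to be effective. The negative results use arbitrary classes of structures as backgrounds, as that paper allows.

The positive results rest on a structure theorem for infinite graphs, Corollary (13). Its closest predecessor is the representation theorem of Cohen and Shelah [CS16], which assumes that the whole theory is stable, and gives finitary representations when it is $\omega$-stable. We assume only that the edge relation of the given graph has no infinite ladder. The method belongs to the study of the Freese–Nation property [FN78, FKS96], and the iterated decomposition into smaller sets goes back to Davies [Dav63]. A finite descent through ordinals similar to the one in Lemma (10) is used in [HKS24] to study chromatic numbers of edge-stable graphs. The cardinal $\aleph_\omega$ appeared as a threshold for a different learning problem in [BHMSY19]. A model of communication on infinite inputs, with terminating protocols, is studied in [Lea26].

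Sections 2 and 3 recall the two paradigms and describe the coordination graphs of each. Section 4 contains the reductions and shows that their hypotheses are the right ones. Section 5 is devoted to the lower bound on disagreements.

## 2 The sf-coordination paradigm

### 2.1 Notation

We work in ZFC. We write $\omega$ for the set of natural numbers and $\mathfrak c$ for $2^{\aleph_0}$. For a sequence $u$, $u|_n$ is its initial segment of length $n$, and $u^{(n)}$ is what remains when that segment is deleted.

The vocabulary is $\{=,U,s,\overline 0\}$, the variables are $v_0,v_1,\dots$, and $\mathcal L_{basic}$ is the set of literals. For $U\subseteq\omega$, $\mathcal N_U$ is the structure $\langle\omega,U,s,0\rangle$, where $s$ is successor. An *environment* for a structure is an $\omega$-sequence listing exactly the literals true in it under some assignment onto its domain.

A *graph* is a nonempty set with a symmetric and reflexive relation $\sim$. For a set $A$ of vertices, $\Gamma(A)$ is the set of vertices adjacent to every member of $A$. We write $\Gamma(x)$ for $\Gamma(\{x\})$.

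### 2.2 Agents and populations

The *play* of two functions $\Psi,\Phi$ on finite sequences is the pair $(u,v)$ given by $u_n=\Psi(v|_n)$ and $v_n=\Phi(u|_n)$. An agent can recompute its own earlier moves from those of its partner, so we may refer to both when describing it. The first definition is from [AdJM00].

**Definition (1)** *A* worlds-based agent *is a pair $\langle\Psi,\mathbf A\rangle$, where $\Psi$ maps finite sequences over $\mathcal L_{basic}$ to $\mathcal L_{basic}$ and $\mathbf A$ is a nonempty class of structures. Agents $\langle\Psi,\mathbf A\rangle$ and $\langle\Phi,\mathbf B\rangle$ with play $(u,v)$* sf-coordinate *just in case, for some $k$:*

*(a) $u^{(k)}$ is an environment for a member of $\mathbf A$, and $v^{(k)}$ for a member of $\mathbf B$;*

*(b) each finite initial segment of $u^{(k)}$ is satisfiable in a member of $\mathbf B$, and each one of $v^{(k)}$ in a member of $\mathbf A$.*

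**Definition (2)** *A* population *is a family of worlds-based agents indexed by a nonempty set $X$ with $|X|\le\mathfrak c$. Its* coordination graph *is the graph on $X$ in which $x\sim y$ iff $x=y$ or the agents indexed by $x$ and $y$ sf-coordinate.*

The bound on size holds automatically if different members have different first components. We make the graph reflexive because a total 01-agent always coordinates with itself.

**Lemma (3)** *Every graph with at most $\mathfrak c$ vertices is the coordination graph of a population.*

*Proof:* Give the vertices distinct infinite sets $U_x\subseteq\omega$ as names, and put
$$U_{xy}=\{2n\mid n\in U_x\}\cup\{2n+1\mid n\in U_y\}.$$
The class $\mathbf A_x$ consists of all $\mathcal N_{U_{xy}}$ with $y\sim x$ and all $\mathcal N_F$ with $F$ finite. Use the assignment $v_i\mapsto i$, and fix a list of all literals.

At time $2n$, agent $x$ plays $U(v_{2n})$ if $n\in U_x$ and $\neg U(v_{2n})$ otherwise. From the even moves of its partner $y$ it reads off $U_y$ bit by bit. At odd times it plays the first literal that it has not yet played and already knows to be true in $\mathcal N_{U_{xy}}$. Its moves thus form an environment for $\mathcal N_{U_{xy}}$. Every finite part of this environment is satisfiable in some $\mathcal N_F$. So if $x\sim y$, the agents sf-coordinate with $k=0$.

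Conversely, suppose that a tail of the moves of $x$ is an environment for some $\mathcal N_U\in\mathbf A_x$. This tail decides every sentence $U(\overline n)$, so $U=U_{xy}$. Since $U_{xy}$ is infinite, $y\sim x$. ■

**Definition (4)** *Let $\lambda$ be an ordinal, and let $(a_i,b_i)_{i<\lambda}$ be pairs of vertices of a graph.*

*(a) They form a* ladder *of length $\lambda$ if $a_i\sim b_j$ holds exactly when $i\le j$.*

*(b) They form an* elastic chain *of length $\lambda$ if $a_i\not\sim b_i$ for all $i$, and $a_i\sim b_j$ whenever $i<j$.*

*The graph is* ladder-free *if it has no ladder of length $\omega$. It has* finite elasticity *if it has no elastic chain of length $\omega$, and* elasticity at most $d$ *if it has none of length $d+1$.*

We apply these terms to a population through its coordination graph. A ladder gives the elastic chain $(a_{i+1},b_i)$, so graphs of finite elasticity are ladder-free.

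*Example.* Two lines of projective 3-space meet iff a certain bilinear form vanishes on their six Plücker coordinates. On an elastic chain, the values of the form make up an invertible triangular matrix. So the population of the Introduction has elasticity at most 6.

## 3 The LC-paradigm

A *01-agent* is a possibly partial function from finite binary sequences to $\{0,1\}$. A *disagreement* in a play $(u,v)$ is a time $n$ with $u_n\ne v_n$. Two 01-agents *$\eta s$-coordinate* if their play is infinite and has finitely many disagreements [MO99, AdJM00].

**Definition (5)** *A* reduction *of a graph $(X,\sim)$, or of a population with that coordination graph, is a family $(\Psi_x)_{x\in X}$ of 01-agents such that $\Psi_x$ and $\Psi_y$ $\eta s$-coordinate iff $x\sim y$.*

*The reduction has* finite patience *if its agents are total and there are numbers $D_x\in\omega$ such that the play of $\Psi_x$ and $\Psi_y$ has at most $D_x$ disagreements whenever $x\sim y$. It has* patience $D$ *if we can take $D_x=D$ for all $x$.*

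To *code* a set of size at most $\mathfrak c$ is to give each element $\ell$ a sequence $r_\ell\in2^\omega$, so that the sequences of distinct elements differ infinitely often. An agent *plays* $r_\ell$ during some period if at each time $n$ of that period it plays the $n$th bit of $r_\ell$.

**Lemma (6)** *A graph $(X,\sim)$ with $|X|\le\mathfrak c$ has a reduction iff there are countable sets $L(x),L'(x)$, for $x\in X$, such that*
$$x\sim y\iff L(x)\cap L'(y)\ne\emptyset .$$
*In that case it has a reduction by total agents.*

*Proof:* Let a reduction be given, and consider pairs $(u,v)$ of infinite binary sequences that are eventually equal. Let $L(x)$ consist of those with $u_n=\Psi_x(v|_n)$ for all $n$. Let $L'(y)$ consist of those with $v_n=\Psi_y(u|_n)$ for all $n$. A member of either set is determined by its part up to the last disagreement, so both sets are countable. They meet iff $\Psi_x$ and $\Psi_y$ $\eta s$-coordinate.

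For the converse, make the sets nonempty by adding one new element to every $L(x)$ and another to every $L'(y)$. Using a pairing function, enumerate them with repetitions as $f_k(x)$ and $g_k(y)$, so that $(f_k(x),g_k(y))$ runs through $L(x)\times L'(y)$ for all $x,y$. Code the vertices and the elements of all these sets.

Agent $\Psi_x$ plays $r_x$ up to the first disagreement. After the $(k+1)$th disagreement, and up to the next, it plays $r_{f_k(x)}$ if its bit at the first disagreement was 0, and $r_{g_k(x)}$ otherwise.

If $x=y$, there is no disagreement. If $x\ne y$, there is a first one, and we may assume that $x$ played 0 there. Then the disagreements stop iff $f_k(x)=g_k(y)$ for some $k$. ■

## 4 The main result

**Proposition (7)** *Let a population be given.*

*(a) If it is ladder-free, it has a reduction by total 01-agents.*

*(b) If it has finite elasticity, it has a reduction of finite patience.*

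*(c) If it has elasticity at most $d$ and at most $\aleph_n$ members, $n\in\omega$, it has a reduction of patience $\binom{n+d}{d}+3$.*

Let $\mathcal G$ be a *hereditary* class of finite graphs, that is, one closed under isomorphism and induced subgraphs. A *$\mathcal G$-population* is one whose coordination graph has all its finite induced subgraphs in $\mathcal G$.

**Proposition (8)** *For every hereditary class $\mathcal G$, the following holds.*

*(a) All $\mathcal G$-populations have reductions of finite patience iff the lengths of elastic chains in members of $\mathcal G$ are bounded.*

*(b) Assume that CH fails. All $\mathcal G$-populations have reductions iff the lengths of ladders in members of $\mathcal G$ are bounded.*

*Remark.* The assumption in (b) is needed. If $X\subseteq\omega_1$, Lemma (6) applies to any graph on $X$, with
$$L(x)=\{(0,x)\}\cup\{(1,y)\mid y\le x,\ y\sim x\},\qquad L'(y)=\{(1,y)\}\cup\{(0,x)\mid x\le y,\ x\sim y\}.$$

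Here is an informal account of the proof of Proposition (7).

- We set up a ranked system of "communities", each with countably many roles. Every agent joins finitely many communities and takes a role in each.
- Whether two agents coordinate is settled by their roles in the highest community that they share.
- Agents can exchange roles at the price of a few disagreements. To test whether they share a community, each plays its code. A failed test costs one disagreement, and a successful test lasts forever.
- Under finite elasticity, a favourable verdict from any shared community is correct. So agents never need to check that there is no higher one, and this keeps the disagreements bounded.

We build the communities first. In the next four statements $R$ is a symmetric relation on a set $K$, and it need not be reflexive.

**Definition (9)** *$(K,R)$* has projections *if there is a countable family of finitary operations on $K$ with the following property. For every nonempty $Y\subseteq K$ closed under the operations and every $p\in K$, there is $p^Y\in Y$ such that*
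$$R(p^Y,q)\iff R(p,q)\qquad\text{for all }q\in Y.$$

We call such sets $Y$ *full*, and we fix a choice of the projections $p^Y$. Every nonempty $Z\subseteq K$ generates a full set of size at most $|Z|+\aleph_0$.

**Lemma (10)** *Suppose that $(K,R)$ has projections and $Y\subseteq K$ is full. Then there are*

- *a linear order $\Lambda$ with $|\Lambda|\le|Y|$, and countable sets $K_\nu\subseteq Y$ for $\nu\in\Lambda$,*
- *for each $p\in Y$, a finite set $\Lambda(p)\subseteq\Lambda$ and elements $p_\nu\in K_\nu$ for $\nu\in\Lambda(p)$, each obtained from $p$ by finitely many projections,*

*such that, for all $p,q\in Y$, the sets $\Lambda(p)$ and $\Lambda(q)$ meet, and*
$$R(p,q)\iff R(p_\nu,q_\nu)\qquad\text{for }\nu=\max(\Lambda(p)\cap\Lambda(q)).$$

*Proof:* By induction on $\kappa=|Y|$. If $Y$ is countable, use a single label $\nu$, with $K_\nu=Y$ and $p_\nu=p$.

Otherwise, enumerate $Y$ in type $\kappa$. For $\alpha<\kappa$, let $Y_\alpha$ be the full set generated by the first $1+\alpha$ elements. These sets form a continuous increasing chain with union $Y$, and each has size less than $\kappa$. The *birth* of $p$ is the least $\alpha$ with $p\in Y_\alpha$. It is 0 or a successor.

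Associate a list with each $p\in Y$ as follows. The first entry is $p$. An entry of birth $\beta+1$ is followed by its projection to $Y_\beta$. Births decrease strictly, so the list is finite and ends at birth 0. Let $B(p)$ be the set of births occurring in the list, and let $p[\alpha]$ be the entry of birth $\alpha$.

We claim that
$$R(p,q)\iff R(p[\alpha],q[\alpha])\qquad\text{for }\alpha=\max(B(p)\cap B(q)).$$
Start with the pair $(p,q)$. As long as the two births differ, replace the element of later birth, say $\beta+1$, by its projection to $Y_\beta$. The other element lies in $Y_\beta$, so the truth value of $R$ is unchanged. Neither birth drops below $\alpha$, since both lists pass through $\alpha$, and an element of birth $\alpha$ is not replaced while the other has birth at least $\alpha$. The process stops at a common birth, which must then be $\alpha$. This proves the claim.

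Apply the inductive hypothesis to each $Y_\alpha$, obtaining disjoint orders $\Lambda_\alpha$. Let $\Lambda$ be their ordered sum. Put
$$\Lambda(p)=\bigcup_{\alpha\in B(p)}\Lambda_\alpha(p[\alpha]),$$
and put $p_\nu=(p[\alpha])_\nu$ for $\nu\in\Lambda_\alpha(p[\alpha])$. For $\alpha$ as in the claim, $\Lambda_\alpha(p[\alpha])$ and $\Lambda_\alpha(q[\alpha])$ meet, and their largest common element is the largest common element of $\Lambda(p)$ and $\Lambda(q)$. The lemma follows. ■

The next lemma repackages two classical facts: Grothendieck's double limit criterion and the definability of types (see [BY14, She90]). We include their short proofs.

**Lemma (11)** *For every ladder-free graph $(X,\sim)$ there are a pair $(K,R)$ with projections and a map $x\mapsto\hat x$ from $X$ to $K$ such that $x\sim y$ iff $R(\hat x,\hat y)$.*

*Proof:* For $p,q$ in the compact space $\beta X$ of ultrafilters on $X$, let $R(p,q)$ mean that $\{x\mid\Gamma(x)\in q\}\in p$. This truth value is continuous in $p$, and on principal ultrafilters $R$ agrees with $\sim$.

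The relation $R$ is symmetric. For suppose that $R(p,q)$ holds and $R(q,p)$ fails. Then $A=\{x\mid\Gamma(x)\in q\}\in p$ and $B=\{y\mid\Gamma(y)\notin p\}\in q$. So we can choose alternately
$$a_n\in A\setminus\bigcup_{j<n}\Gamma(b_j),\qquad b_n\in B\cap\bigcap_{i\le n}\Gamma(a_i),$$
and this is an infinite ladder.

Let $K\subseteq2^{\beta X}$ be the image of the continuous map $p\mapsto R(p,\cdot)$. Let $\hat x$ be the image of the principal ultrafilter at $x$. The space $K$ is compact Hausdorff. By symmetry, $R$ induces a relation on $K$, which we also call $R$. It is continuous in each argument separately, and each $p\in K$ is determined by $R(p,\cdot)$.

We use two kinds of operations on $q_1,\dots,q_m\in K$, for $m\ge1$. Each returns $q_1$ if the required element does not exist.

(i) For each Boolean function $f$ of $m$ arguments, return the $p$ with $R(p,\cdot)=f(R(q_1,\cdot),\dots,R(q_m,\cdot))$.

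(ii) For each $I\subseteq\{1,\dots,m\}$, return some $p$ such that $R(p,q_i)$ holds exactly for $i\in I$.

Let $Y$ be nonempty and closed under these operations. We show that $Y$ is topologically closed. Suppose that $p$ is in its closure but not in $Y$. By (i), $R(p,\cdot)$ is not a Boolean function of finitely many $R(y,\cdot)$ with $y\in Y$. So we can choose recursively $q_n,q'_n\in K$ and then $y_n\in Y$ such that:

- $R(p,q_n)$, $\neg R(p,q'_n)$, and $R(y_i,q_n)\Leftrightarrow R(y_i,q'_n)$ for all $i<n$;
- $R(y_n,q_i)$ and $\neg R(y_n,q'_i)$ for all $i\le n$.

Let $y,q,q'$ be the limits of the three sequences along a nonprincipal ultrafilter on $\omega$. The second item gives $R(y,q_i)$ and $\neg R(y,q'_i)$ for all $i$, hence $R(y,q)$ and $\neg R(y,q')$. The first gives $R(y_i,q)\Leftrightarrow R(y_i,q')$ for all $i$, hence $R(y,q)\Leftrightarrow R(y,q')$. This is a contradiction, so $Y$ is compact.

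Now let $p\in K$. The sets $\{p'\in Y\mid R(p',q)\Leftrightarrow R(p,q)\}$, for $q\in Y$, are closed. By (ii) they have the finite intersection property. Any element of their intersection serves as $p^Y$. ■

**Lemma (12)** *If $(X,\sim)$ has finite elasticity, then $(K,R)$ in Lemma (11) can be chosen to be a family of sets such that:*

*(a) $A\subseteq A^Y$ for every projection;*

*(b) if $A\subseteq A'$, $B\subseteq B'$ and $R(A',B')$, then $R(A,B)$;*

*(c) if the elasticity is at most $d$, every chain in $(K,\subseteq)$ has at most $d+1$ elements.*

*Proof:* Let $K=\{\Gamma(A)\mid A\subseteq X\}$. It contains $X$, it is closed under intersections, and $\Gamma\Gamma(A)=A$ for $A\in K$. Let $R(A,B)$ mean that $A\subseteq\Gamma(B)$. This relation is symmetric and satisfies (b). Put $\hat x=\Gamma\Gamma(x)$, the least member of $K$ containing $x$. Then $R(\hat x,\hat y)$ iff $\hat x\subseteq\Gamma(y)$ iff $x\sim y$.

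Suppose that $A_0\supsetneq A_1\supsetneq\cdots$ is a finite or infinite sequence in $K$. Choose $b_i\in A_i\setminus A_{i+1}$. Since $b_i\notin\Gamma\Gamma(A_{i+1})$, there is $a_i\in\Gamma(A_{i+1})$ with $a_i\not\sim b_i$. For $i<j$ we have $b_j\in A_{i+1}$, so $a_i\sim b_j$. Thus the pairs $(a_i,b_i)$ form an elastic chain. This proves (c), and shows that $K$ has no infinite descending sequence.

Take as operations the constant $X$, binary intersection, and $\Gamma$. If $Y$ is closed under them and $A\in K$, there is a least member $A^Y$ of $Y$ that includes $A$. For $B\in Y$ we have $\Gamma(B)\in Y$, so $A\subseteq\Gamma(B)$ iff $A^Y\subseteq\Gamma(B)$. Hence $A^Y$ is a projection, and (a) holds. ■

Fix a symmetric relation $R_*$ on $\omega$ into which every countable symmetric relation embeds, for instance the countable random graph with random loops.

**Corollary (13)** *Let $(X,\sim)$ be a ladder-free graph of any cardinality. There are a linear order $\Lambda$ with $|\Lambda|\le|X|+\aleph_0$, pairwise intersecting finite sets $\Lambda(x)\subseteq\Lambda$, and functions $c_x:\Lambda(x)\to\omega$, with the following properties.*

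*(a) $x\sim y$ iff $R_*(c_x(\nu),c_y(\nu))$ for the largest $\nu\in\Lambda(x)\cap\Lambda(y)$.*

*(b) If the graph has finite elasticity, then $x\sim y$ iff $R_*(c_x(\nu),c_y(\nu))$ for some $\nu\in\Lambda(x)\cap\Lambda(y)$.*

*(c) If the elasticity is at most $d$ and $|X|\le\aleph_n$, $n\in\omega$, then $|\Lambda(x)|\le\binom{n+d}{d}$.*

*Proof:* Take $(K,R)$ from Lemma (12) if the graph has finite elasticity, and from Lemma (11) otherwise. Apply Lemma (10) to the full set generated by the elements $\hat x$, and put $\Lambda(x)=\Lambda(\hat x)$. Embed each $(K_\nu,R)$ in $(\omega,R_*)$, and let $c_x(\nu)$ be the image of $\hat x_\nu$. This gives (a).

For (b), Lemma (12)a gives $\hat x\subseteq\hat x_\nu$ and $\hat y\subseteq\hat y_\nu$ for every common label $\nu$. By Lemma (12)b, $R(\hat x_\nu,\hat y_\nu)$ then implies $x\sim y$. The other direction follows from (a).

For (c), say that $A\in K$ has depth at most $h$ if every chain with least element $A$ has at most $h+1$ elements. We show by induction on $n$ that, in a full set of size at most $\aleph_n$, the construction of Lemma (10) gives such an $A$ at most $\binom{n+h}{h}$ labels. For countable sets there is one label. In a set of size $\aleph_n$ with $n>0$, the list of $A$ is strictly increasing under inclusion, so its entry in position $i$ has depth at most $h-i$. The number of labels is therefore at most
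$$\sum_{i=0}^{h}\binom{n-1+h-i}{h-i}=\binom{n+h}{h}.$$
By Lemma (12)c we may take $h=d$. ■

*Proof of Proposition (7):* Apply Corollary (13) to the coordination graph, and code the disjoint union of $\Lambda$ and $X$.

(7)a Consider quadruples $(\nu,i,j,C)$, where $\nu\in\Lambda$, $R_*(i,j)$ holds, and $C\subseteq2^\omega$ is clopen.

- Put the quadruple in $L(x)$ if $\nu\in\Lambda(x)$, $i=c_x(\nu)$, and $r_\mu\in C$ for all $\mu\in\Lambda(x)$ above $\nu$.
- Put it in $L'(y)$ if $\nu\in\Lambda(y)$, $j=c_y(\nu)$, and $r_\mu\notin C$ for all $\mu\in\Lambda(y)$ above $\nu$.

These sets are countable. Two finite subsets of $2^\omega$ are disjoint iff a clopen set separates them. Hence $L(x)$ meets $L'(y)$ iff the largest common label $\nu$ satisfies $R_*(c_x(\nu),c_y(\nu))$, that is, iff $x\sim y$. Now apply Lemma (6).

(7)b and (7)c Two 01-agents can exchange natural numbers with at most two disagreements. An agent holding $m$ plays $m$ zeros, then a one, and then zeros. The exchange ends as soon as both have played their one. Agent $\Psi_x$, facing $\Psi_y$, proceeds as follows.

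1. It sends a number $m_x$ such that the strings $r_\nu|_{m_x}$, for $\nu\in\Lambda(x)$, are distinct. Let $m=\max(m_x,m_y)$.
2. It sends a number encoding the finite set $\{(r_\nu|_m,c_x(\nu))\mid\nu\in\Lambda(x)\}$. Call a string $\sigma$ a *candidate* if one of the two sets contains a pair $(\sigma,i)$ and the other a pair $(\sigma,j)$ with $R_*(i,j)$. Both agents now know the candidates.
3. It takes the candidates in lexicographic order. For the current candidate $\sigma$ it plays $r_\nu$, where $\nu$ is its unique label with $r_\nu|_m=\sigma$. After a disagreement it passes to the next candidate.
4. If the candidates run out, it plays $r_x$ forever.

On histories that do not fit this description it plays 0, so it is total.

Suppose $x\sim y$. By Corollary (13)b, some candidate stands for the same label on both sides. So the agents stay in step 3 forever, and they disagree at most $4+(|\Lambda(x)|-1)$ times. Suppose $x\not\sim y$. Then every candidate stands for two different labels, so the agents reach step 4. Since $x\neq y$, they disagree infinitely often. Thus $D_x=|\Lambda(x)|+3$ works, and (7)c follows from Corollary (13)c. ■

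For Proposition (8) we need two obstructions. The first is essentially the known fact that $\omega_2$ lacks the weak Freese–Nation property (see [FKS96]).

**Lemma (14)** *(a) A graph of size at most $\mathfrak c$ with a ladder of length $\omega_2$ has no reduction.*

*(b) A graph with an elastic chain of length $\omega_1$ has no reduction of finite patience.*

*Proof:* (a) Let $(a_\alpha,b_\alpha)$ be the ladder, and suppose that $L,L'$ are as in Lemma (6). For $\ell\in\bigcup_\beta L'(b_\beta)$, let $h(\ell)$ be the least $\beta$ with $\ell\in L'(b_\beta)$. If also $\ell\in L(a_\alpha)$, then $\alpha\le h(\ell)$. Choose $\delta<\omega_2$ of cofinality $\omega_1$ such that $h[L(a_\alpha)]\subseteq\delta$ for all $\alpha<\delta$. For each $\alpha<\delta$ there is $\ell\in L(a_\alpha)\cap L'(b_\delta)$, and it satisfies $\alpha\le h(\ell)<\delta$. So the countable set $h[L'(b_\delta)]\cap\delta$ is cofinal in $\delta$, a contradiction.

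(b) Let $(a_\alpha,b_\alpha)$ be the chain, and suppose that a reduction of finite patience is given. The play of $\Psi_{a_\alpha}$ and $\Psi_{b_\alpha}$ has infinitely many disagreements. Let $\tau_\alpha$ be a finite initial part of it with more than $D_{a_\alpha}$ disagreements. There are $\alpha<\beta$ with $\tau_\alpha=\tau_\beta$. By induction on time, the play of $\Psi_{a_\alpha}$ and $\Psi_{b_\beta}$ also begins with $\tau_\alpha$. This is impossible, since $a_\alpha\sim b_\beta$. ■

*Proof of Proposition (8):* Both right-to-left directions follow from Proposition (7). Suppose that $\mathcal G$ has arbitrarily long elastic chains. By compactness, some graph with all its finite induced subgraphs in $\mathcal G$ has an elastic chain of length $\omega_1$. Keep only the $\aleph_1$ vertices of the chain. By Lemma (3), the resulting graph comes from a $\mathcal G$-population, and Lemma (14)b applies to it. For arbitrarily long ladders, argue in the same way with $\omega_2$ and Lemma (14)a, using $\aleph_2\le\mathfrak c$. ■

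## 5 The number of disagreements

Let $D(d)$ be the least $D$ such that every population of elasticity at most $d$ has a reduction of patience $D$. If there is no such number, put $D(d)=\infty$. Proposition (7)c bounds $D(d)$ when $\mathfrak c=\aleph_n$ with $n$ finite. We now show that the dependence on $n$ cannot be removed.

**Proposition (15)** *Add $\lambda$ Cohen reals to a model of GCH. The following holds in the extension.*

*(a) If $\lambda=\aleph_n$ with $4\le n<\omega$, then $n-4\le D(6)\le\binom{n+6}{6}+3$.*

*(b) If $\lambda=\aleph_{\omega+1}$, then $D(6)=\infty$.*

Under CH, Proposition (7)c gives $D(d)\le d+4$. Therefore:

**Corollary (16)** *If ZFC is consistent, the statement "$D(d)$ is finite for every $d$" is independent of ZFC.*

The idea is to build a graph of small elasticity in which two vertices can be adjacent for $k$ different reasons, and in which each disagreement can be made to exclude only one reason. The graph is an infinite relative of the twisted hypercubes of finite combinatorics [BDGZ22]. The forcing argument is of the isomorphism-of-names kind introduced by Kunen.

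**Definition (17)** *Let $T_0=\omega_3$. Let $T_j$ be the set of pairs $(\alpha,t)$ such that $t\in T_{j-1}$ and $\alpha$ is an injection of $T_{j-1}$ into itself. Fix $k\ge1$. Write $x\in T_k$ as $(\alpha_k,\dots,\alpha_1,t_0)$, and let $t_j=(\alpha_j,\dots,\alpha_1,t_0)\in T_j$. For $1\le j\le k$, put*
$$\pi_j(x)=(\alpha_k,\dots,\alpha_{j+1},\ \alpha_j(t_{j-1})).$$
*The graph $G_k$ on $T_k$ has $x\sim y$ iff $\pi_j(x)=\pi_j(y)$ for some $j$.*

Under GCH, $|T_j|=\aleph_{j+3}$. The *level* of two distinct vertices is the largest $j$ at which their components $\alpha_j$ differ, or 0 if there is none. Since these components are injections, distinct vertices with the same value of $\pi_j$ have level exactly $j$. Call a fibre of some $\pi_j$ a *line*. Lines are cliques, and two distinct vertices lie on at most one line.

**Lemma (18)** *$G_k$ has elasticity at most 6.*

*Proof:* We first show that if $|A|,|B|\ge3$ and $A\subseteq\Gamma(B)$, then $A\cup B$ lies on a line. Let $j$ be the largest level of a pair from $A\cup B$. Since some distinct vertices are adjacent, $j\ge1$. Divide $A\cup B$ into blocks according to the component $\alpha_j$. There are at least two blocks. Vertices in different blocks are adjacent iff they have the same value of $\pi_j$, and $\pi_j$ is injective on each block. So a vertex has at most one neighbour in any block other than its own.

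If two members of $A$ were in one block, then all of $B$, and hence all of $A$, would be in that block. So the members of $A$ are in distinct blocks, and likewise for $B$. Given $a,a'\in A$, some $b\in B$ is in neither of their blocks, whence $\pi_j(a)=\pi_j(b)=\pi_j(a')$. The same holds with $A$ and $B$ exchanged. So $\pi_j$ is constant on $A\cup B$.

Now suppose that $(a_i,b_i)_{i<7}$ is an elastic chain. The $a_i$ are distinct, and so are the $b_i$. Each of the sets
$$\{a_0,a_1,a_2\}\cup\{b_3,b_4,b_5,b_6\},\qquad\{a_0,a_1,a_2,a_3\}\cup\{b_4,b_5,b_6\}$$
lies on a line. Both lines contain $a_0$ and $a_1$, so they coincide. Hence $a_3\sim b_3$, a contradiction. ■

Suppose that each $x\in T_k$ is given an injection $e_x:\omega\to\lambda$ and a colour $\mathrm{col}(x)\in2^\omega$. Say that $x$ and $y$ *match on* $J\subseteq\omega$ if they have the same colour, $e_x$ and $e_y$ agree on $J$, and $e_x[\omega\setminus J]\cap e_y[\omega\setminus J]=\emptyset$.

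**Lemma (19)** *Assume GCH. For every such assignment there are a vertex $x$ and sets $P_j\subseteq J_j\subseteq\omega$, for $1\le j\le k$, such that:*

*(a) for each $j$, $x$ matches some adjacent vertex on $J_j$;*

*(b) for each $j$, $x$ matches some non-adjacent vertex on $P_j$;*

*(c) $J_i\cap J_{i'}\subseteq P_j$ whenever $i>i'\ge j$.*

*Proof:* Fix a large regular $\theta$ and a well-order $\lhd$ of $H(\theta)$. By a *model* we mean an elementary submodel of $(H(\theta),\in,\lhd)$ that has size $\aleph_1$ and is closed under $\omega$-sequences. Models contain all reals, and the intersection of two models is a model. By CH, every subset of $H(\theta)$ of size at most $\aleph_1$ is included in a model.

We use the $\Delta$-system lemma [Kun80, II.1.6] in this form. If $\kappa>\aleph_2$ is regular and $\mu^{\aleph_1}<\kappa$ for all $\mu<\kappa$, then any $\kappa$-indexed family of sets of size $\aleph_1$ has a subfamily, with $\kappa$ indices, whose pairwise intersections are all equal. By GCH this applies to each $\kappa=|T_j|$.

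We choose models $M_k\subseteq\dots\subseteq M_0$ and components $\alpha_k,\dots,\alpha_1$. Let $M_k$ contain the sets $T_j$ and the assignment. Suppose that $M_j$ is given, with $j\ge1$.

- For each $p\in T_{j-1}$, choose a model $N_j(p)\supseteq M_j\cup\{p\}$.
- Find $Q_j\subseteq T_{j-1}$ of size $|T_{j-1}|$ and a model $N'_j$ such that $N_j(p)\cap N_j(p')=N'_j$ for all distinct $p,p'\in Q_j$. Discarding at most $\aleph_1$ points, we may assume that $Q_j\cap N'_j=\emptyset$.
- Choose a bijection $\alpha_j:T_{j-1}\to Q_j$ that belongs to no $N_j(p)$. This is possible because there are $2^{|T_{j-1}|}$ bijections, while the union of these models has size $|T_{j-1}|$.
- Let $M_{j-1}\supseteq N'_j$ be a model that has $\alpha_j$ and the family $\langle N_j(p)\mid p\in Q_j\rangle$ as elements.

Let $x=(\alpha_k,\dots,\alpha_1,0)$, with tails $t_j$. Put $p_j=\alpha_j(t_{j-1})$ and $N_j=N_j(p_j)$. Then
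$$M_j\subseteq N'_j\subseteq M_{j-1},\qquad N'_j\subseteq N_j,\qquad\alpha_j\notin N_j,\qquad p_j\in N_j\setminus N'_j .$$
Define $J_j=e_x^{-1}[N_j]$ and $P_j=e_x^{-1}[N'_j]$.

(a) The model $N_j$ contains $\pi_j(x)$, $\mathrm{col}(x)$, and the restriction of $e_x$ to $J_j$. By elementarity it contains a vertex $y$ with the same three data. Then $y\sim x$. The range of $e_y$ is included in $N_j$, while $e_x[\omega\setminus J_j]$ misses $N_j$. So $x$ and $y$ match on $J_j$.

(b) In the same way, $N'_j$ contains a vertex $y$ that has the components $\alpha_k,\dots,\alpha_{j+1}$ and matches $x$ on $P_j$. Since $\alpha_j\notin N'_j$, the level of $x$ and $y$ is $j$. Since $p_j\notin N'_j$, we have $\pi_j(y)\ne\pi_j(x)$. Hence $y\not\sim x$.

(c) Let $i>i'$, and suppose that $\xi\in(N_i\cap N_{i'})\setminus N'_i$. Then $p_i$ is the unique $p\in Q_i$ with $\xi\in N_i(p)$. As $M_{i-1}\subseteq N_{i'}$, it follows that $p_i\in N_{i'}$, and then that $t_{i-1}=\alpha_i^{-1}(p_i)\in N_{i'}$. But $\alpha_{i'}$ is a component of $t_{i-1}$, and $\alpha_{i'}\notin N_{i'}$. This contradiction shows that $N_i\cap N_{i'}\subseteq N'_i$. Finally, $N'_i\subseteq N'_j$ for $j\le i$. ■

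Give the set of total 01-agents the product topology. For $J\subseteq\omega$, let $Z_J$ be the compact space of pairs $(z,z')\in2^\omega\times2^\omega$ that agree on $J$.

**Lemma (20)** *Let $F$ be a Borel map from $2^\omega$ to the total 01-agents, and let $D\in\omega$. Let sets $P_j\subseteq J_j$, for $1\le j\le k$, satisfy Lemma (19)c. Suppose that, for every $j$, the agents $F(z)$ and $F(z')$ disagree*

*(a) at most $D$ times, for comeagerly many $(z,z')\in Z_{J_j}$;*

*(b) infinitely often, for comeagerly many $(z,z')\in Z_{P_j}$.*

*Then $D\ge k-1$.*

*Proof:* Fix a comeager set $C\subseteq2^\omega$ on which $F$ is continuous. The set $C^2$ is comeager in every $Z_J$. On $C^2$, the play of $F(z)$ and $F(z')$ up to any fixed time is a locally constant function of $(z,z')$. So by (a), every pair in $C^2\cap Z_{J_j}$ gives at most $D$ disagreements.

For nonempty $S\subseteq\{1,\dots,k\}$, put $J_S=\bigcup_{i\in S}J_i$. Let $d(S)\le D$ be the largest number of disagreements given by a pair in $C^2\cap Z_{J_S}$. Shrinking $S$ cannot decrease $d(S)$. It suffices to show that, if $|S|\ge2$, then $d(S\setminus\{i\})>d(S)$ for some $i\in S$. Indeed, we can then remove $k-1$ indices in turn, gaining a disagreement each time.

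Suppose instead that $d(S\setminus\{i\})=d(S)$ for all $i\in S$. Take a pair $(z,z')\in C^2\cap Z_{J_S}$ that gives $d(S)$ disagreements. Let $\tau$ be a finite initial part of its play containing all of them. Choose $m$ so that, with $\sigma=z|_m$ and $\sigma'=z'|_m$, every pair in $C^2$ extending $(\sigma,\sigma')$ gives a play beginning with $\tau$.

Let $W=2^{\omega\setminus m}$. Call $w\in W$ *good* if $\sigma w$ and $\sigma'w$ both belong to $C$. The good points are comeager. For good $w$, let $f(w)$ be the sequence that $F(\sigma w)$, as first player, plays after $\tau$ if its partner always agrees with it from then on. Define $g(w)$ likewise for $F(\sigma'w)$ as second player. For good $w$ and $w'$, the agents $F(\sigma w)$ and $F(\sigma'w')$ have no disagreement after $\tau$ iff $f(w)=g(w')$.

Suppose that good points $w,w'$ agree on $J_{S\setminus\{i\}}\setminus m$ for some $i\in S$. Then $(\sigma w,\sigma'w')$ lies in $Z_{J_{S\setminus\{i\}}}$. It gives at most $d(S)$ disagreements, so $f(w)=g(w')$. Taking $w=w'$ shows that $f=g$. We have obtained:

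$$\text{if good }w,w'\text{ agree on }J_{S\setminus\{i\}}\setminus m\text{ for some }i\in S,\text{ then }f(w)=f(w').\tag{$*$}$$

Let $j=\min S$. By Lemma (19)c, a number outside $P_j$ belongs to at most one $J_i$ with $i\in S$. So we can partition $\omega\setminus(m\cup P_j)$ into sets $E_i$, for $i\in S$, such that $E_i$ is disjoint from $J_{S\setminus\{i\}}$.

Consider the space of pairs $(w,w')\in W^2$ that agree on $P_j\setminus m$. Pass from $w$ to $w'$ in $|S|$ steps, changing the coordinates in one $E_i$ at each step. Each point on this path is a continuous and open function of $(w,w')$. So for comeagerly many pairs, all points on the path are good. For these pairs, $(*)$ gives $f(w)=f(w')=g(w')$, and the play has finitely many disagreements.

Since $P_j\subseteq J_S$, the strings $\sigma$ and $\sigma'$ agree on $P_j\cap m$. Hence the pairs $(\sigma w,\sigma'w')$, with $(w,w')$ in the space just considered, form a nonempty open subset of $Z_{P_j}$. This contradicts (b). ■

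*Proof of Proposition (15):* We force with finite partial functions from $\lambda$ to 2, and write $\gamma\in2^\lambda$ for the generic function. Cardinals are preserved, and $\mathfrak c=\lambda$ in the extension. The upper bound in (a) is Proposition (7)c.

Fix $k\ge1$ with $\aleph_{k+3}\le\lambda$, and form $G_k$ in the ground model. In the extension this graph still has $\aleph_{k+3}$ vertices and elasticity at most 6. By Lemma (3), it is the coordination graph of a population. Suppose that it has a reduction of patience $D$. We show that $D\ge k-1$.

The forcing is weakly homogeneous, so the empty condition forces that such a reduction exists. By the maximal principle, there are names $\dot\Psi_x$ that the empty condition forces to form one. Every real of a Cohen extension is a Borel function of countably many coordinates. So, in the ground model, there are injections $e_x:\omega\to\lambda$ and Borel maps $F_x$ from $2^\omega$ to the total 01-agents such that the empty condition forces
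$$\dot\Psi_x=F_x(\gamma\circ e_x).$$
Let $\mathrm{col}(x)$ be a real coding $F_x$. Apply Lemma (19) in the ground model to get $x$ and the sets $P_j,J_j$. Put $F=F_x$.

Suppose that $y$ matches $x$ on $J$. Then $F_y=F$. The set $e_x[J]=e_y[J]$ and the sets $e_x[\omega\setminus J]$ and $e_y[\omega\setminus J]$ are pairwise disjoint. So $(\gamma\circ e_x,\gamma\circ e_y)$ is a Cohen generic point of $Z_J$, and each nonempty open subset of $Z_J$ is forced by some condition to contain it. Consequently, a ground-model Borel subset of $Z_J$ that the empty condition forces to contain this point is comeager.

Applying this to the vertices of Lemma (19)a gives hypothesis (a) of Lemma (20). Applying it to those of Lemma (19)b gives hypothesis (b). Hence $D\ge k-1$.

For $\lambda=\aleph_n$, take $k=n-3$. For $\lambda=\aleph_{\omega+1}$, every $k$ is available. ■
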